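# How Much to Risk When Buying Advice

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Gradwohl and Salant (2011), a decision maker pays for bets recommended by a possibly uninformed advisor, and his cumulative loss may never exceed a fixed budget. If the advisor is truthful and overestimates his advice by at most $\zeta$, the decision maker wants to come within $\gamma$ per period of the first-best payoff with probability $1-\delta$. The known sufficient budget grows faster than $1/(\gamma-2\zeta)^2$.

We determine the least budget, in the worst case over payoff functions with a given range, to within one period's loss. It is finite exactly when $\gamma>\zeta$, and is then $\rho(\gamma)\log(1/\delta)$, where $\rho(\gamma)=O(1/(\gamma-\zeta))$ is the riskiness of an explicit gamble. More generally, we determine the budget with which a single strategy can meet any finite list of such targets, up to an additive logarithmic term. The lower bound persists when the advisor may send arbitrary messages. For $\zeta=0$, payoffs in $[-a,b]$ and mixed strategies, the minimax expected long-run shortfall per period with budget $m$ is asymptotic to $ab/(2m)$.

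## 1 Introduction

A decision maker (DM) is offered a recommended bet in every period, together with a claim about its value. The advisor who makes these offers may know nothing, so the DM caps the total amount that he is prepared to lose. How large must this budget be if he is also to profit from an advisor who is informed?

Gradwohl and Salant (2011), henceforth GS, prove that a finite budget is enough. Call an advisor $\zeta$-conservative if he never overestimates the value of his best bet by more than $\zeta$. Say that the DM meets the *target* $(\gamma,\delta)$ if, against every truthful advisor of this kind, he comes within $\gamma$ per period of the first-best payoff with probability $1-\delta$. Theorem 3.1 of GS meets any target with $\gamma>2\zeta$ using a budget of

$$O\left(\frac{1}{(\gamma-2\zeta)^2}\log\frac{1}{(\gamma-2\zeta)\delta}\right).$$

GS ask whether a given budget can support a tighter approximation, and whether richer messages would help. We answer both questions, in the worst case over payoff functions with a given range. We also treat a DM who has several targets at once.

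**Example 1.1** Payoffs lie in $[-1,1]$, the fee is a tenth of the claimed value, and $\zeta=0$. For the target $(0.01,0.05)$, the constants in the proof of GS give a budget of about 2.2 million. By our results, the least budget lies between 149 and 151.

The DM may also want a large shortfall to be very unlikely, and so adds the target $(0.05,10^{-6})$. On its own, this target requires between 137 and 140. Yet the larger of the two budgets does not cover both targets. Meeting them with one strategy requires between 257 and 260. $\diamondsuit$

The two targets conflict. The first forces the DM to bet on advice of small value, and bad luck on those bets uses up money that the second needs later. Our main result measures this conflict. For targets with $\zeta<\gamma_1<\dots<\gamma_n$ and $1=\delta_0>\delta_1>\dots>\delta_n$, let

$$B=\sum_{i=1}^n\rho(\gamma_i)\log\frac{\delta_{i-1}}{\delta_i},$$

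where $\rho(\gamma)$ is the riskiness of the worst gamble that a conservative advisor can present as having net value $\gamma$. We prove the following.

(1) A belief-free pure strategy meets all the targets with any budget above $B+H$. For one target, $H$ is the largest possible loss in one period. For any list, it is at most $1+\log(\rho(\gamma_1)/\rho(\gamma_n))$ times that loss.

(2) With probability $1-\delta_i$, the same strategy does better than promised whenever advice of net value $\gamma_i$ is offered infinitely often. Its long-run shortfall is then at most $\zeta$ per period, and so vanishes when $\zeta=0$.

(3) An advisor who earns more by misreporting also raises the payoff guarantee of the DM, subject to an allowance of slightly more than $\zeta$ per period.

(4) For a suitable payoff function, no budget below $B$ meets the targets. This holds even if the DM randomizes, sees every realization, is told all the advisor's beliefs, and may place any bet after paying the fee.

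The strategy buys advice whose claimed value exceeds a threshold. It raises the threshold each time a weighted measure of its losses reaches a new level. A small sum set aside from each purchase finances advice below the threshold, and a separate audit limits inflated claims.

After a discussion of related work, Section 2 recalls the model and Section 3 gives the results. Section 4 comments on their scope. The probabilistic arguments for the possibility results are in the appendix.

### 1.1 Related literature

The model and the solution concepts are those of GS, and we know of no earlier improvement of their bound. The use of a purchase threshold and the comparison of claims with realized payoffs are also theirs. Olszewski and Pęski (2011) and Chassang (2013) study other contracts with agents of unknown quality, with guarantees that concern long horizons.

Our function $\rho$ is an instance of the riskiness index of Aumann and Serrano (2008). As Meilijson (2009) discusses, this index is the reciprocal of the adjustment coefficient in Lundberg's ruin bound. The expression $\rho\log(1/\delta)$ for one target comes from that classical theory, and our upper bounds use the maximal inequality of Ville (1939). Riou, Honda and Sugiyama (2022) study the probability of ruin in a bandit problem with fixed reward distributions. In our problem the quality of the gambles changes over time, which is what makes different targets compete. The formula $B$ and the matching arguments for it are the main contribution of this paper.

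Letting wealth decide which gambles to accept is the theme of Foster and Hart (2009). Busseti, Ryu and Boyd (2016) control losses through negative powers of wealth, and Ganzfried and Sandholm (2015) finance risky play from past gains. We draw on these ideas for item (2).

In online learning, Even-Dar et al. (2008), Kapralov and Panigrahy (2011) and Müller et al. (2025) combine low regret with almost no loss relative to a baseline. Those bounds concern expected losses or fractional positions, whereas our budget applies to indivisible bets on every path. Simultaneous tail constraints are studied for ski rental by Dinitz et al. (2023), and tails of bandit regret by Simchi-Levi, Zheng and Zhu (2023).

## 2 Model

Fix $a,b>0$ and $\alpha\in(0,1)$. Logarithms are natural, and $x^+=\max\{x,0\}$.

**Nature and the advisor.** In period $t$, Nature draws $r_t$ from a distribution $\mathbf N_t(r^{t-1})$ on a finite set $R$, where $r^{t-1}$ lists the earlier realizations. The advisor believes that the distribution is $\mathbf A_t(r^{t-1})$.

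**Decision maker.** There is a finite set $Z$ of bets and a payoff function $u:Z\times R\to[-a,b]$. The DM knows neither $\mathbf N$ nor $\mathbf A$.

**Interaction.** Having seen the past, the advisor reports a value $v_t\in[-a,b]$ and a bet $z_t$. If the DM stays out ($d_t=0$), nobody is paid and he does not see $r_t$. If he buys ($d_t=1$), he pays $\alpha v_t$, sees $r_t$, and receives $u_t=u(z_t,r_t)$. The advisor is *truthful* if $z_t$ maximizes $E\,u(z,\mathbf A_t(r^{t-1}))$ and $v_t$ is the maximum.

**Payoffs.** Write $X_t=u_t-\alpha v_t$ for the net gain from buying, and $g_t=(1-\alpha)v_t$ for the claimed net value. Cumulative payoffs are

$$p^{DM,t}=\sum_{j\le t}d_jX_j,\qquad p^{A,t}=\alpha\sum_{j\le t}d_jv_j .$$

We use three constants: the range $w=a+b$, the largest one-period loss $h=a+\alpha b$, and the largest net value $\bar g=(1-\alpha)b$.

## 3 Analysis

We first recall the criteria of GS and then define the quantities in our bounds. Throughout, $0\le\zeta<\bar g$.

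**First-best payoff.** Let $v_j^A=\max_zE\,u(z,\mathbf A_j(r^{j-1}))$, and define $v_j^N$ in the same way from $\mathbf N$. The first-best payoff and the *shortfall* are

$$\mathrm{FB}_t=\sum_{j\le t}\left(\min\{v^N_j,v^A_j\}-\alpha v^A_j\right)^+,\qquad \mathrm{SF}_t=\mathrm{FB}_t-p^{DM,t}.$$

For a truthful advisor, the $j$th term of $\mathrm{FB}_t$ is at most $g_j^+$. If the DM buys only when $g_j>0$, it follows that

$$\mathrm{SF}_t\le\sum_{j\le t:\,d_j=0}g_j^++\sum_{j\le t:\,d_j=1}(v_j-u_j).\tag{1}$$

**Conservative advisor.** The advisor is $\zeta$-*conservative* if, after every history, each bet that is optimal under $\mathbf A_t$ has expected payoff at least $v^A_t-\zeta$ under $\mathbf N_t$.

**Budget.** A strategy has *budget* $m$ if $p^{DM,t}\ge-m$ for all $t$, all reports, all realizations, and all outcomes of the DM's own randomization.

**Targets.** A strategy *meets* $(\gamma,\delta)$ if there is a constant $C$ such that

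$$\Pr\left[\mathrm{SF}_t<\max\{C,\gamma t\}\right]>1-\delta$$

for every $t$, every Nature, and every truthful $\zeta$-conservative advisor. This is the $(\gamma,\delta)$-approximation in the main theorem of GS. Staying out loses at most $\bar g$ per period, so we consider $\gamma<\bar g$. A *list of targets* consists of pairs $(\gamma_i,\delta_i)$ with

$$\zeta<\gamma_1<\dots<\gamma_n<\bar g,\qquad 1>\delta_1>\dots>\delta_n>0.$$

**Riskiness.** For $g\in[\zeta,\bar g]$, put $v=g/(1-\alpha)$. Let $\xi_g$ be the gamble that pays $b-\alpha v$ with probability

$$p_g=\frac{a+v-\zeta}{w}$$

and $-a-\alpha v$ otherwise. Its mean is $g-\zeta$. For $\zeta<g<\bar g$, define $\rho(g)>0$ by

$$E\exp\left(-\xi_g/\rho(g)\right)=1 .$$

Lemma 5.1 shows that $\rho$ is well defined, continuous and strictly decreasing, and that it tends to infinity as $g\downarrow\zeta$. It also gives

$$\rho(g)\le\frac{w^2}{8(g-\zeta)},\qquad\text{and}\qquad\rho(g)=\frac{ab+o(1)}{2(g-\zeta)}\quad\text{as }g\to0\text{ with }0\le\zeta<g.\tag{2}$$

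Given a list, write $\rho_i=\rho(\gamma_i)$, $\rho_{n+1}=0$ and $\delta_0=1$, and set

$$B=\sum_{i=1}^n\rho_i\log\frac{\delta_{i-1}}{\delta_i}=\sum_{i=1}^n(\rho_i-\rho_{i+1})\log\frac1{\delta_i},\qquad H=h\sum_{i=1}^n\left(1-\frac{\rho_{i+1}}{\rho_i}\right).$$

Since $1-x\le\log(1/x)$, we have $H\le h\min\{n,\,1+\log(\rho_1/\rho_n)\}$.

### 3.1 Possibility results

**Theorem 3.1** *Fix a list of targets and $m>B+H$. There are a pure strategy $D^*$ with budget $m$ and a constant $C$, both independent of $u$, with the following property. For every Nature, every truthful $\zeta$-conservative advisor and every $i$, with probability greater than $1-\delta_i$ both of the following hold:*

*(a) $\mathrm{SF}_t<\max\{C,\gamma_it\}$ for all $t$.*

*(b) If $g_t\ge\gamma_i$ for infinitely many $t$, then $\limsup_t \mathrm{SF}_t/t\le\zeta$.*

*In particular, $D^*$ meets every target in the list.*

The strategy has parameters $\kappa\in(0,\gamma_1-\zeta)$, $\epsilon\in(0,1)$ and $s_1\ge\dots\ge s_n>s_{n+1}=0$. Its thresholds are $\theta_i=\gamma_i-\kappa$. We require

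$$E\exp\left(-(\xi_{\theta_i}-\kappa)/s_i\right)\le1\qquad(i=1,\dots,n).\tag{3}$$

By Jensen's inequality, this implies $\zeta+\kappa<\theta_1$. Put

$$L_i=\log\frac1{(1-\epsilon)\delta_i},\qquad J=\frac{w^2}{8\kappa}\log\frac{2}{\epsilon\delta_n}.$$

**DM's strategy.** The DM keeps a *score* $\sigma_t$ and a *reserve* $S_t$. Both start at zero and change only as stated below. He also keeps the *audit*

$$O_t=\sum_{j\le t}d_j(v_j-u_j-\zeta-\kappa).$$

His *level* in period $t$ is the least $i$ with $\max_{j<t}\sigma_j<L_i$. He follows the first rule that applies.

- If there is no such $i$, or if $O_{t-1}\ge J$, he stays out from now on.
- If the level is $i$ and $g_t\ge\theta_i$, he makes a *regular purchase*. He sets $\sigma_t=\sigma_{t-1}-(X_t-\kappa)/s_i$ and $S_t=S_{t-1}+\kappa$.
- If $(g_t-\zeta)S_{t-1}\ge w^2$, he makes an *extra purchase* and sets $S_t=S_{t-1}+X_t$.
- In all other cases he stays out.

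We check the budget first. The reserve stays nonnegative by induction, because an extra purchase requires $g_t>\zeta$ and $S_{t-1}\ge w^2/(g_t-\zeta)\ge w\ge h$.

Let $\tau_i$ be the first period in which $\sigma\ge L_i$, and let $\tau_0=0$. The level equals $i$ exactly in the periods $\tau_{i-1}<j\le\tau_i$. Fix $t$ and put $t_i=\min\{t,\tau_i\}$. Up to period $\tau_i$ the level is at most $i$, so one step raises the score by at most $(h+\kappa)/s_i$. Hence $\sigma_{t_i}\le L_i+(h+\kappa)/s_i$. The DM's payoff is $S_t$ plus the sum of $X_j-\kappa$ over regular purchases. Summation by parts gives

$$-p^{DM,t}\le\sum_{i=1}^ns_i(\sigma_{t_i}-\sigma_{t_{i-1}})=\sum_{i=1}^n(s_i-s_{i+1})\sigma_{t_i}\le\sum_{i=1}^n(s_i-s_{i+1})\left(L_i+\frac{h+\kappa}{s_i}\right).\tag{4}$$

Now take $s_i=(1+\epsilon)\rho_i$. By Lemma 5.1, $E\exp(-\xi_{\gamma_i}/s_i)<1$, so (3) holds for all small enough $\kappa$. As $\epsilon$ and $\kappa$ tend to zero, the right side of (4) tends to $B+H$. We can therefore choose them so that the budget is $m$.

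Next we bound the shortfall against a truthful advisor on the event

$$G_i=\{\sigma_t<L_i\text{ and }O_t<J\text{ for all }t\}.$$

On this event the DM never quits and his level never exceeds $i$. So he stays out only when $g_t<\theta_i$. By (1),

$$\mathrm{SF}_t\le\theta_i\sum_{j\le t}(1-d_j)+(\zeta+\kappa)\sum_{j\le t}d_j+O_t<(\gamma_i-\kappa)t+J .$$

The last expression is at most $\gamma_it$ when $t\ge J/\kappa$, and at most $\gamma_iJ/\kappa$ otherwise. Thus (a) holds on $G_i$ with $C=\gamma_nJ/\kappa$. The appendix completes the proof by showing that $\Pr[G_i]>1-\delta_i$ and that (b) holds almost surely on $G_i$.

For one target there is a convenient explicit choice of parameters:

$$\kappa=\frac{\gamma-\zeta}{4},\qquad s_1=\frac{w^2}{4(\gamma-\zeta)},\qquad\epsilon=\frac12.$$

Hoeffding's lemma, stated in the appendix, gives (3). The resulting budget and constant are

$$m=\frac{w^2}{4(\gamma-\zeta)}\log\frac2\delta+h+\kappa,\qquad C=\frac{4\gamma w^2}{(\gamma-\zeta)^2}\log\frac4\delta .$$

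In the range $\gamma>2\zeta$ covered by GS, both are $O(\gamma^{-1}\log(4/\delta))$. So the order of $C$ improves along with that of the budget.

We turn to advisors who may misreport. Let

$$V^i_t=\frac{\alpha}{1-\alpha}\left(\mathrm{FB}_t-\gamma_it\right).$$

**Theorem 3.2** *Against $D^*$, a truthful $\zeta$-conservative advisor earns at least $V^i_t$ for all $t$ with probability greater than $1-\delta_i$. For every strategy of any advisor, every path, every $t$ and every $x$, if $p^{A,t}\ge V^i_t+x$ then*

$$p^{DM,t}\ge\mathrm{FB}_t+\frac{1-\alpha}{\alpha}x-(\gamma_i+\zeta+\kappa)t-J-w .$$

*In Theorem 3.1 the parameter $\kappa$ may be taken arbitrarily small.*

*Proof.* For a truthful advisor, on $G_i$ we have

$$\frac{1-\alpha}{\alpha}p^{A,t}=\sum_{j\le t}d_jg_j\ge\mathrm{FB}_t-\gamma_it.$$

For an arbitrary advisor, purchases stop once the audit reaches $J$, so $O_t\le J+w$ on every path. The second claim follows from the identity

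$$p^{DM,t}=\frac{1-\alpha}{\alpha}p^{A,t}-O_t-(\zeta+\kappa)\sum_{j\le t}d_j .$$

The last claim was shown when we chose the parameters. $\square$

If $\gamma>2\zeta$ and we use the single target $(\gamma/2,\delta)$, the coefficient of $t$ in this bound is smaller than $\gamma$. Thus the protection against strategic advisors in Theorem 3.2 of GS is retained with a budget of $O(\log(2/\delta)/(\gamma-2\zeta))$.

### 3.2 Impossibility result

For the lower bound we strengthen the DM. He may randomize, he is told $\mathbf A$ in advance, and he sees each realization whether or not he buys. After paying the fee $\alpha v_t$, he may place any bet. He therefore knows everything that the advisor could put in a message.

**Theorem 3.3** *There is a payoff function with values in $[-a,b]$ for which the following hold, even for the strengthened DM. Every strategy with budget $m$ that meets all the targets in a list has $m\ge B$. No strategy with a finite budget meets a target with $\gamma\le\zeta$ and $\delta<1$.*

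The advice in our construction improves in $n$ long phases. Target $i$ forces the DM to be rich at the end of phase $i$, except with probability $\delta_i$. An exponential moment shows how poor he must then be on the exceptional event, and Hölder's inequality carries this information into the next phase.

*Proof.* Fix an integer $k\ge w/a$. Let $R=\{-a,b\}\times\{1,\dots,k\}$ and $Z=\{0,1,\dots,k\}$. In state $(x,j)$, bet $0$ pays $x$, bet $j$ pays $b$, and all other bets pay $-a$.

Take a strategy with budget $m$ that meets the targets, and let $C$ be the largest of the associated constants. Choose $\gamma_i'\in(\gamma_i,\gamma_{i+1})$, where $\gamma_{n+1}=\bar g$. Put $\lambda_i=1/\rho(\gamma_i')$, so that $\lambda_1<\dots<\lambda_n$. Given $K>0$, choose integers $0=T_0<T_1<\dots<T_n$ with

$$\gamma_i'(T_i-T_{i-1})-\max\{C,\gamma_iT_i\}\ge K.\tag{5}$$

Phase $i$ consists of the periods $T_{i-1}<t\le T_i$. The last phase continues after $T_n$.

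**The processes.** In phase $i$ the advisor believes that $x_t$ has mean $v=\gamma_i'/(1-\alpha)$ and that $j_t$ is uniform, independently of each other and of the past. He values every bet other than $0$ at $w/k-a\le0$, so he reports $(v,0)$.

Under Nature, the $x_t$ are independent with mean $v-\zeta$, and $(j_t)$ is a fixed sequence. The advisor is therefore $\zeta$-conservative. Nature's best bet pays $b$, so each period of phase $i$ adds $\gamma_i'$ to the first-best payoff. Write $W_t=p^{DM,t}$. By (5) and target $i$,

$$\Pr[W_{T_i}\le K]\le\delta_i.\tag{6}$$

This holds for every sequence $(j_t)$. It therefore also holds when the $j_t$ are drawn independently and uniformly, and we use this averaged distribution from now on.

**Within a phase.** Given the past and the DM's randomization, every bet in phase $i$ pays $b$ with probability at most $p_{\gamma_i'}$, because $1/k\le a/w\le p_{\gamma_i'}$. Otherwise it pays $-a$. Since $Ee^{-\lambda_i\xi_{\gamma'_i}}=1$, the process $e^{-\lambda_iW_t}$ is a submartingale during phase $i$. Setting $Q_i=Ee^{-\lambda_iW_{T_i}}$, we obtain

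$$Q_1\ge1,\qquad Ee^{-\lambda_{i+1}W_{T_i}}\le Q_{i+1}\quad(i<n).\tag{7}$$

**Between phases.** Split $Q_i$ according to whether $W_{T_i}>K$. For $i<n$, Hölder's inequality with (6) and (7) gives

$$Q_i\le e^{-\lambda_iK}+\delta_i^{\,1-\lambda_i/\lambda_{i+1}}\,Q_{i+1}^{\lambda_i/\lambda_{i+1}}.$$

For $i=n$, the budget gives $Q_n\le e^{-\lambda_nK}+\delta_ne^{\lambda_nm}$.

Let $q_i=\limsup_{K\to\infty}Q_i^{1/\lambda_i}$, which is at most $e^m$. Then

$$q_1\ge 1,\qquad q_i\le\delta_i^{\,1/\lambda_i-1/\lambda_{i+1}}q_{i+1}\quad(i<n),\qquad q_n\le\delta_n^{1/\lambda_n}e^m .$$

Chaining these inequalities and taking logarithms yields

$$m\ge\sum_{i<n}\left(\rho(\gamma_i')-\rho(\gamma_{i+1}')\right)\log\frac1{\delta_i}+\rho(\gamma_n')\log\frac1{\delta_n}.$$

Letting $\gamma_i'\downarrow\gamma_i$ gives $m\ge B$.

Finally, a strategy that meets $(\gamma,\delta)$ with $\gamma\le\zeta$ also meets $(\gamma',\delta)$ for every $\gamma'\in(\zeta,\bar g)$. Its budget is then at least $\rho(\gamma')\log(1/\delta)$, which is unbounded as $\gamma'\downarrow\zeta$. $\square$

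When $\zeta=0$, the bets $1,\dots,k$ and the coordinate $j$ can be deleted, and then $\mathbf A=\mathbf N$. In that case the bound applies even to a DM who knows Nature's process.

### 3.3 Consequences

The *least budget* for a set of targets is the infimum of those $m$ such that, for every payoff function with values in $[-a,b]$, some strategy with budget $m$ meets them all. By Theorems 3.1 and 3.3, the least budget for a list lies in $[B,B+H]$, whether or not the DM is strengthened. The case $n=1$ answers the two questions of GS.

**Corollary 3.4** *For $\zeta<\gamma<\bar g$ and $0<\delta<1$, the least budget $m^*$ for the target $(\gamma,\delta)$ satisfies*

$$\rho(\gamma)\log\frac1\delta\ \le\ m^*\ \le\ \rho(\gamma)\log\frac1\delta+a+\alpha b .$$

*The same bounds hold when the advisor may send arbitrary messages.*

So a budget just above $x+h$ meets $(\gamma,e^{-x/\rho(\gamma)})$ for any one $\gamma$ chosen in advance. Meeting these targets together costs a logarithmic factor more.

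**Corollary 3.5** *Let $\zeta<\gamma_-<\gamma_+<\bar g$, $x>0$, and $\Lambda=1+\log(\rho(\gamma_-)/\rho(\gamma_+))$. The least budget for the targets $(\gamma,e^{-x/\rho(\gamma)})$, $\gamma\in[\gamma_-,\gamma_+]$, lies between $\Lambda x$ and $\Lambda(x+h)$.*

*Proof.* Choose $\gamma_-=\gamma_1<\dots<\gamma_n=\gamma_+$ so that $\rho_{i+1}/\rho_i$ equals a constant $c$ for $i<n$. As $n\to\infty$, we have $c\to1$ and $\Lambda_n=1+(n-1)(1-c)\to\Lambda$.

The list with $\delta_i=e^{-x/\rho_i}$ has $B=\Lambda_nx$, which gives the lower bound. The list with $\delta_i=e^{-x/(c\rho_i)}$ has $B+H=\Lambda_n(x/c+h)$. Meeting this second list suffices, since $\rho(\gamma)\ge c\rho_i$ on $[\gamma_i,\gamma_{i+1}]$. $\square$

The formula for lists also determines the best expected performance. Let $\zeta=0$ and define

$$\mathcal E(m)=\sup_u\ \inf_{d}\ \limsup_{t\to\infty}\ \sup_{\mathbf N,\mathbf A}\ \frac{E\,\mathrm{SF}_t^+}{t}.$$

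Here $u$ has values in $[-a,b]$, $d$ is a mixed strategy with budget $m$, and the advisor is truthful and $0$-conservative. Taking $\delta=\gamma$ in the theorem of GS gives $\mathcal E(m)=O(\sqrt{(\log m)/m})$.

**Theorem 3.6** *For $\zeta=0$, as $m\to\infty$,*

$$\mathcal E(m)=(1+o(1))\frac{ab}{2m}.$$

The proof, in the appendix, uses targets with $\gamma_i\delta_i$ constant. It needs one further idea. Nature can infer the threshold of a pure strategy from past realizations, and can then supply advice just below it. The DM prevents this by buying only a sparse random sample of the early offers.

## 4 Concluding comments

We close with one extension and two remaining questions.

**Advisors who learn.** Suppose that a truthful advisor is Bayesian, and that his prior gives weight at least $\pi$ to Nature's process. He need not be conservative while he is learning. Part (a) of Theorem 3.1 nevertheless extends to him, at an additional cost of $\rho_1\log(1/\pi)$.

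To see this, run $D^*$ with $\pi\delta_i$ in place of $\delta_i$, which raises $B$ by exactly that amount. The event $G_i$ depends only on reports and realizations. The advisor would be conservative if Nature were $\mathbf A$, so $\Pr_{\mathbf A}[G_i^c]<\pi\delta_i$. Since $\Pr_{\mathbf A}\ge\pi\Pr_{\mathbf N}$, we get $\Pr_{\mathbf N}[G_i^c]<\delta_i$. Our derivation of (a) on $G_i$ used only truthfulness.

**Remaining questions.** Our lower bound concerns the worst payoff function with a given range. A particular payoff function may admit a smaller budget, and we have not determined whether richer messages help in that case. We also do not know whether $H$ can be replaced by a constant that is independent of the list.

## 5 Appendix

We use the following standard facts.

- *Ville's inequality* (Ville, 1939). If $(M_t)$ is a nonnegative supermartingale with $M_0=1$, then $\Pr[\sup_tM_t\ge c]\le1/c$ for every $c>0$.
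- *Hoeffding's lemma* (Hoeffding, 1963). If $Y$ takes values in an interval of length $w$, then $Ee^{\lambda Y}\le\exp(\lambda EY+\lambda^2w^2/8)$ for all real $\lambda$.
- Nonnegative supermartingales converge almost surely, and averages of uniformly bounded martingale differences tend to zero almost surely.

Write $E_{t-1}$ for expectation given everything that precedes the draw of $r_t$, and put $\mu_t=E_{t-1}u_t$. A truthful $\zeta$-conservative advisor has $\mu_t\ge v_t-\zeta$, or equivalently $E_{t-1}X_t\ge g_t-\zeta$.

### 5.1 Proof of Theorem 3.1

For $g\in[\zeta,\bar g]$ and $\lambda\ge0$, let

$$\psi(g,\lambda)=\log Ee^{-\lambda\xi_g}=\frac{\lambda\alpha g}{1-\alpha}+\log\left(p_ge^{-\lambda b}+(1-p_g)e^{\lambda a}\right).$$

**Lemma 5.1** *Let $\zeta<g<\bar g$.*

*(i) The function $\psi(g,\cdot)$ has a unique positive zero $1/\rho(g)$. It is negative between $0$ and this zero, and positive beyond it.*

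*(ii) If $\lambda>0$ and $\psi(g,\lambda)\le0$, then $\psi(\cdot,\lambda)$ is strictly decreasing on $[g,\bar g]$.*

*(iii) The function $\rho$ is continuous and strictly decreasing, tends to infinity as $g\downarrow\zeta$, and satisfies (2).*

*Proof.* The function $\psi(g,\cdot)$ is strictly convex, vanishes at zero, and has slope $-(g-\zeta)<0$ there. It tends to infinity because $\xi_g$ is negative with positive probability. This proves (i).

Since $p_g$ is affine in $g$, the function $\psi(\cdot,\lambda)$ is concave. The gamble $\xi_\zeta$ is nondegenerate with mean zero, so $\psi(\zeta,\lambda)>0$ for $\lambda>0$. A concave function that is lower at $g$ than at $\zeta$ is strictly decreasing after $g$. This proves (ii).

By (i) and (ii), $\rho$ is strictly decreasing. Its continuity follows from the sign change in (i) and the continuity of $\psi$. For each $\lambda>0$ we have $\psi(g,\lambda)>0$ for $g$ near $\zeta$, so $\rho(g)\to\infty$ as $g\downarrow\zeta$.

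Taylor's formula in $\lambda$ gives

$$\rho(g)=\frac{\psi_{\lambda\lambda}(g,\lambda')}{2(g-\zeta)}\qquad\text{for some }\lambda'\in(0,1/\rho(g)).$$

The numerator is the variance of a distribution on two points at distance $w$, so it is at most $w^2/4$.

Now let $g\to0$ with $0\le\zeta<g$. Then $\psi(g,\cdot)$ and its derivatives converge locally uniformly to those of the mean-zero gamble on $\{-a,b\}$. The limit function is positive on $(0,\infty)$ and has second derivative $ab$ at zero. Hence $1/\rho(g)\to0$, and the numerator tends to $ab$. $\square$

**Lemma 5.2** *Let the advisor be truthful and $\zeta$-conservative. Suppose that $\zeta<\theta<\bar g$, $\lambda>0$ and $\psi(\theta,\lambda)\le0$. If $g_t\ge\theta$, then $E_{t-1}e^{-\lambda X_t}\le e^{\psi(\theta,\lambda)}$.*

*Proof.* On $[-a,b]$, the convex function $e^{-\lambda x}$ lies below its chord, which is affine and decreasing. So $E_{t-1}e^{-\lambda u_t}$ is at most the value of the chord at $\mu_t$, and hence at most its value at $v_t-\zeta$. Multiplying by $e^{\lambda\alpha v_t}$ gives $E_{t-1}e^{-\lambda X_t}\le e^{\psi(g_t,\lambda)}$. Now apply Lemma 5.1(ii). $\square$

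**The probability of $G_i$.** The score changes only at regular purchases. At level $i$, condition (3) reads $\psi(\theta_i,1/s_i)+\kappa/s_i\le0$. By Lemma 5.2, $e^{\sigma_t}$ is therefore a supermartingale. Ville's inequality gives

$$\Pr[\sigma_t\ge L_i\text{ for some }t]\le(1-\epsilon)\delta_i .$$

At any purchase, the increment of the audit has conditional mean at most $-\kappa$ and lies in an interval of length $w$. By Hoeffding's lemma, $\exp(8\kappa O_t/w^2)$ is a supermartingale. Hence

$$\Pr[O_t\ge J\text{ for some }t]\le\epsilon\delta_n/2 .$$

The two bounds sum to less than $\delta_i$.

**Part (b).** We claim that $1/(S_t+w)$ is a supermartingale. A regular purchase lowers it. At an extra purchase, put $y=S_{t-1}+w$ and use the identity

$$\frac1{y+X_t}=\frac1y-\frac{X_t}{y^2}+\frac{X_t^2}{y^2(y+X_t)}.$$

Here $|X_t|\le w$ and $y+X_t\ge S_{t-1}>0$. Also $E_{t-1}X_t\ge g_t-\zeta\ge w^2/S_{t-1}$. The last two terms together thus have nonpositive conditional expectation, which proves the claim.

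It follows that $S_t$ converges almost surely in $[0,\infty]$. Suppose that $G_i$ occurs and that $g_t\ge\gamma_i$ infinitely often. Then there are infinitely many regular purchases. Each adds $\kappa$ to the reserve, so the limit cannot be finite, and $S_t\to\infty$.

On $G_i$ the DM stays out only if $(g_t-\zeta)S_{t-1}<w^2$. The terms of the first sum in (1) are therefore at most $\zeta+o(1)$. The terms of the second sum are at most $\zeta+\mu_j-u_j$. Thus

$$\mathrm{SF}_t\le\zeta t+o(t)+\sum_{j\le t}d_j(\mu_j-u_j).$$

The last sum is a martingale with bounded differences, so it is $o(t)$ almost surely. This proves (b). $\square$

### 5.2 Proof of Theorem 3.6

Fix $q>1$. For small $y>0$, consider the list

$$\gamma_i=yq^i,\qquad\delta_i=q^{-i}\qquad(i=1,\dots,n),$$

where $n$ is the largest index with $\gamma_n<\bar g$. It has $B=\log q\sum_i\rho(yq^i)$ and $H\le hn=O(\log(1/y))$. By (2) and dominated convergence, as $y\to0$,

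$$yB\to c_q:=\frac{ab}{2}\cdot\frac{\log q}{q-1},\qquad yH\to0.\tag{8}$$

Note that $c_q<ab/2$, and that $c_q\to ab/2$ as $q\downarrow1$.

**Lower bound.** Let $0<c<c_q$ and $y=c/m$, and suppose that $\mathcal E(m)<y$. Take the payoff function of Theorem 3.3. Some strategy with budget $m$ then has $E\,\mathrm{SF}_t^+<yt$ for all $t\ge t_0$, where $t_0$ does not depend on the processes.

For $t\ge t_0$, Markov's inequality gives $\Pr[\mathrm{SF}_t\ge\gamma_it]<\delta_i$. For $t<t_0$ we have $\mathrm{SF}_t<bt_0+m$. So the strategy meets the list, and Theorem 3.3 gives $m\ge B$. For large $m$ this contradicts (8). Letting $c\uparrow c_q$ and $q\downarrow1$ yields $\liminf_m m\,\mathcal E(m)\ge ab/2$.

**The strategy for the upper bound.** Let $y=ab/(2m)$. By (8), $B+H\le m$ for large $m$. We will show that $\mathcal E(m)\le qy$ for such $m$. Since $q>1$ is arbitrary, this completes the proof.

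Use the score and levels of $D^*$ with $\kappa=0$, $s_i=\rho_i$ and $L_i=i\log q$. Omit the reserve and the audit. Call an offer *eligible* if the current level $i$ exists and $g_t\ge\gamma_i$.

Fix $K>0$ and $\eta\in(0,1)$, and let $\tau$ be the first period in which $\sigma\le-K$. Through period $\tau$, the DM buys each eligible offer with probability $\eta$, using independent private coins. Afterwards he buys every eligible offer. He buys nothing else.

The derivation of (4) is unchanged, so the budget is at most $B+H$. By Lemma 5.2, $e^{\sigma_t}$ is still a supermartingale. Let $F$ be the event that the score is nonnegative at some time after $\tau$. Ville's inequality, applied from time $\tau$, gives $\Pr[F]\le e^{-K}$.

**Eligible offers.** Each purchase lowers the score by at least $\gamma_1/\rho_1$ in conditional expectation. Through period $\tau$, the score is at least $-K-b/\rho_n$. The expected number of purchases through $\tau$ is therefore at most

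$$\nu=(K+b/\rho_n)\rho_1/\gamma_1,$$

which does not depend on $\eta$. The expected number of eligible offers through $\tau$ is at most $\nu/\eta$.

The second sum in (1) is bounded above by the martingale $\sum_{j\le t}d_j(\mu_j-u_j)$, whose expected absolute value is at most $w\sqrt t$. Let $I_j$ indicate that offer $j$ is not eligible. Then

$$E\,\mathrm{SF}_t^+\le\sum_{j\le t}E[g_j^+I_j]+\frac{b\nu}{\eta}+w\sqrt t.\tag{9}$$

**Other offers.** As before, let $\tau_i$ be the first period in which $\sigma\ge L_i$. Define

$$M_t^i=\exp\left(\sigma_{\min\{t,\tau_i,\tau\}}\right)\quad(1\le i\le n),\qquad M_t^0=1,\qquad \bar M_t^i=E[M_t^i\mid r^t].$$

The truthful value $g_{t+1}$ is a function of $r^t$. Let $i=i(r^t)$ be the largest index with $\gamma_i\le g_{t+1}$, or $0$ if there is none. In either case $g_{t+1}^+\le yq^{i+1}$.

If $i\ge1$ and the offer is not eligible, then $\tau_i\le t$. In that case either $\tau<\tau_i$, so that $F$ occurs, or $M^i_t\ge q^i$. Consequently, in all cases,

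$$g_{t+1}^+I_{t+1}\le b\mathbf 1_F+qy\,M_t^{i(r^t)}.$$

Conditioning on $r^t$ gives

$$E[g_{t+1}^+I_{t+1}]\le be^{-K}+qy\,E\max_{0\le i\le n}\bar M_t^i.\tag{10}$$

It remains to bound this maximum. Each $M^i$ is a supermartingale with values in $[0,c_0]$, where $c_0=\exp(L_n+h/\rho_n)$. It changes in period $t$ only if $t\le\tau$ and the DM buys. This event is determined by $r^{t-1}$ and the coins. Let $\pi_t$ be its probability given $r^{t-1}$. Then $\pi_t\le\eta$ and $\sum_tE\pi_t\le\nu$.

The coins are independent of Nature's process, so

$$\bar M^i_t-\bar M^i_{t-1}=E[M^i_t-M^i_{t-1}\mid r^t].$$

Thus $\bar M^i$ is a supermartingale with respect to the realizations, and its $t$th increment is at most $c_0\pi_t$ in absolute value. By the Doob decomposition, $\bar M^i_t-1$ is bounded above by a mean-zero martingale with second moment at most

$$c_0^2\sum_jE\pi_j^2\le c_0^2\eta\nu .$$

Hence $E(\bar M^i_t-1)^+\le c_0\sqrt{\eta\nu}$, and so $E\max_i\bar M^i_t\le1+nc_0\sqrt{\eta\nu}$.

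None of these bounds depends on $u$, $\mathbf N$ or $\mathbf A$. By (9) and (10),

$$\mathcal E(m)\le be^{-K}+qy\left(1+nc_0\sqrt{\eta\nu}\right).$$

Letting $\eta\to0$ and then $K\to\infty$ gives $\mathcal E(m)\le qy$. $\square$
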